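# Exact convergence thresholds for inertial viscosity gradient methods with multiplicative scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected scaled gradient method with a viscosity term and alternated inertia on the nonnegative orthant of $\mathbb R^d$, $d\ge2$. The scaling matrix is $\operatorname{diag}(\phi(x(i)))$, where $\phi$ is locally Lipschitz, $\phi(0)=0$, and $\phi(s)/s$ is positive and nondecreasing. The viscosity parameters $\alpha_n$ are nonincreasing and tend to zero, the viscosity mapping takes values in a compact subset of the open orthant, and the step sizes are small and bounded away from zero. Firstly, we find a necessary and sufficient condition for the iterates to converge on every convex problem with Lipschitz gradient and nonempty bounded solution set. For $\phi(s)=s^p$, $p\ge1$, the condition is $p<2$ and $\sum\alpha_n^{2/(p+1)}<\infty$. Thus the usual hypothesis $\sum\alpha_n=\infty$ destroys the convergence guarantee of the multiplicative method $p=1$. Secondly, without viscosity and under strict complementarity, the exact threshold is $p=3$. Finally, we construct a $C^\infty$ convex function, smooth relative to the Burg entropy, on which mirror descent is bounded and fails to converge for every small constant step size.

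**MSC:** 47J25; 65K10; 90C25

**Keywords:** Convex optimization; Scaled gradient method; Viscosity approximation; Alternated inertia; Mirror descent; Counterexample

## 1 Introduction

Let $C=\mathbb R^d_+$ be the nonnegative orthant of the Euclidean space $\mathbb R^d$. We write $x(i)$ for the $i$th coordinate of $x$, and $x>0$ when all coordinates are positive. We consider the problem

$$\min_{x\in C}f(x), \tag{1.1}$$

which is the composite problem $\min(f+g)$ with $g$ the indicator function of $C$. Let $\mathcal F$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$ with Lipschitz gradient for which the solution set $S$ of (1.1) is nonempty and bounded.

In 2016, Jin, Censor, and Jiang [11] studied the iteration

$$x_{n+1}=P_C\big(x_n-\lambda_nD(x_n)\nabla f(x_n)+e(x_n)\big), \tag{1.2}$$

where $P_C$ is the metric projection, $D(x)$ is a diagonal matrix, and $e$ is an error term. They treated the scaling as a perturbation, by requiring

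$$\sum_n\big\|(I-D(x_n))\nabla f(x_n)\big\|<\infty. \tag{1.3}$$

In 2020, Duan, Zhang, and Bu [6] added inertia and a viscosity term in the sense of Moudafi [12]:

$$\begin{cases}y_n=x_n+\delta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_ng}\big(y_n-\lambda_nD(y_n)\nabla f(y_n)+e(y_n)\big).\end{cases} \tag{1.4}$$

Their Theorem 3.1 asserts strong convergence when $h$ is a contraction, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Their Theorem 3.3 gives weak convergence when $\alpha_n=0$ and the inertia is alternated as in Mu and Peng [13]. Both theorems assume summable errors, summable inertial terms, and (1.3) along $\{y_n\}$.

The first experiment of [6] combines viscosity with the multiplicative scaling $D(y)=\operatorname{diag}(y)$. For such a scaling, condition (1.3) is very restrictive. In problem (1.1), it fails whenever the iterates converge to a solution at which $\nabla f\neq0$. We therefore ask what remains of the two theorems without (1.3), when

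$$D(x)=\operatorname{diag}\big(\phi(x(1)),\dots,\phi(x(d))\big),\qquad \phi(0)=0. \tag{1.5}$$

Without viscosity, these scalings have a long history. In 1990, Eggermont [7] analyzed multiplicative algorithms, which correspond to $\phi(s)=s$, by means of the Kullback–Leibler divergence; see also [9]. The choice $\phi(s)=s^2$ is first-order affine scaling, and general powers appear in [15].

In 2004, Alvarez, Bolte, and Brahic [1] proved convergence of the associated gradient flows on convex problems when the kernel, here $\sum_i\psi(x(i))$ with $\psi''=1/\phi$, is a Bregman function. In 2017, Bauschke, Bolte, and Teboulle [2] proved convergence of the Bregman gradient method for relatively smooth convex objectives. Both results on convergence of the whole trajectory require a kernel that is finite on the boundary, which excludes the Burg entropy $\psi(s)=-\log s$. Recently, Chen and So [5] studied iterate convergence of the entropic method by an analysis of Kurdyka–Łojasiewicz type.

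On the negative side, Gilbert, Gonzaga, and Karas [8] constructed oscillating central paths in 2005. In 2022, Bolte and Pauwels [4] gave many counterexamples in smooth convex optimization, including a nonconvergent mirror descent sequence. Their kernel is constructed for that purpose, so the example does not decide the question for a prescribed kernel.

In this paper we answer the question for the scalings (1.5), with alternated inertia and $e=0$, under assumptions (A1)–(A3) of Sect. 3. Put

$$I_k=\int_0^1\frac{s^k}{\phi(s)}\,ds\quad(k=1,2),\qquad\text{and define }\tau_n\ge0\text{ by }\ \tau_n\phi(\tau_n)=\alpha_n. \tag{1.6}$$

Let $d\ge2$, and let the step sizes be small and bounded away from zero. Firstly, we prove that the iterates converge for every $f\in\mathcal F$ if and only if

$$I_1<\infty\qquad\text{and}\qquad\sum_n\tau_n^2<\infty. \tag{1.7}$$

This forces $\sum\alpha_n<\infty$, the opposite of the usual viscosity hypothesis. Secondly, for $\alpha_n=0$ and strictly complementary problems, we show that the exact condition is $I_2<\infty$. Finally, we obtain a nonconvergent mirror descent sequence for every kernel in our class that is infinite on the boundary, the Burg entropy included.

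The sufficiency of $I_1<\infty$ without viscosity is a version of the classical Bregman argument [1, 2, 7]. The idea of level sets whose tilt alternates as they approach the solution set comes from [4, 8]. To our knowledge, the necessity statements, the condition on $\tau_n$, and the criterion $I_2<\infty$ are new. Our examples do not contradict [6], since we do not assume (1.3).

## 2 Preliminaries

We write $s_+=\max\{s,0\}$. Four elementary facts will be used.

**Lemma 2.1** (Baillon–Haddad theorem, see [3]) *If $f:\mathbb R^d\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitzian, then*

$$\|\nabla f(x)-\nabla f(z)\|^2\le L\langle\nabla f(x)-\nabla f(z),x-z\rangle,\quad\forall x,z\in\mathbb R^d.$$

**Lemma 2.2** *Let $f\in\mathcal F$. Then the sublevel sets of $f$ in $C$ are compact, and $\nabla f$ takes a single value $\zeta$ on $S$. Moreover, $\zeta\in C$ and*

$$S=\{z\in C:\nabla f(z)=\zeta,\ \zeta(i)z(i)=0\text{ for all }i\}.$$

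*Proof* A closed convex function with one nonempty bounded sublevel set has all its sublevel sets bounded. For $z,z'\in S$, optimality gives $\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\le0$, so the two gradients agree by Lemma 2.1. The remaining assertions are the optimality conditions for (1.1). □

We call $f\in\mathcal F$ *strictly complementary* if $\bar z+\zeta>0$ for some $\bar z\in S$.

**Lemma 2.3** (see [3, 14]) *Let $s_n,a_n,c_n\ge0$ satisfy $s_{n+1}\le s_n-a_n+c_n$. If $\sum c_n<\infty$, then $\{s_n\}$ converges and $\sum a_n<\infty$.*

**Lemma 2.4** *Let $s_n,a_n,c_n\ge0$ satisfy $s_{n+1}\le s_n-a_n+c_n$ for all large $n$. Suppose that $c_n\to0$ and that $\inf\{a_n:s_n\ge\xi\}>0$ for every $\xi>0$. Then $s_n\to0$.*

*Proof* Fix $\xi>0$. For large $n$, the sequence decreases by at least a fixed positive amount if $s_n\ge\xi$, and $s_{n+1}<2\xi$ if $s_n<\xi$. Hence $\limsup s_n\le2\xi$. □

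## 3 Main results

Throughout this section, $D$ is given by (1.5), and we assume the following.

* **(A1)** The function $\phi:[0,\infty)\to[0,\infty)$ is Lipschitzian on bounded sets, $\phi(0)=0$, and $\phi(s)/s$ is positive and nondecreasing on $(0,\infty)$.
* **(A2)** The sequence $\{\alpha_n\}\subset[0,\frac14]$ is nonincreasing and tends to zero.
* **(A3)** The mapping $h$ takes values in $[r,R]^d$ for some $0<r<R$.

Enlarging the box if necessary, we assume $r\le\frac14$ and $R\ge2$. By (A1) and (A2), $\phi$ is increasing, and $\{\tau_n\}$ is well defined, nonincreasing, and tends to zero. The choice $\alpha_n\equiv0$ is allowed. The mapping $h$ may be a constant or any contraction satisfying (A3), but contractivity will not be needed.

### 3.1 Convergence of the scaled algorithm

**Algorithm A**

1. Choose $x_0>0$ and set $n:=0$.
2. With $\delta_n\in[0,1]$, put

$$y_n=\begin{cases}x_n+\delta_n(x_n-x_{n-1}),&n\text{ odd},\\ x_n,&n\text{ even}.\end{cases} \tag{3.1}$$

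3. Put

$$x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)P_C\big(y_n-\lambda_nD(y_n)\nabla f(y_n)\big). \tag{3.2}$$

4. Increase $n$ by one and return to *2*.

We call the step sizes *$\bar\lambda$-admissible* if $0<\inf\lambda_n\le\sup\lambda_n\le\bar\lambda$.

As observed in [10], alternated inertia is a form of relaxation. Let $\kappa_n=1+\delta_{n+1}$ for even $n$ and $\kappa_n=1$ for odd $n$. Then $y_{n+1}=y_n+\kappa_n(x_{n+1}-y_n)$. If the projection in (3.2) is inactive, this becomes

$$u_n=y_n-t_nD(y_n)\nabla f(y_n),\qquad y_{n+1}=(1-\beta_n)u_n+\beta_nb_n, \tag{3.3}$$

where

$$b_n=h(y_n),\qquad\beta_n=\kappa_n\alpha_n\in[\alpha_n,2\alpha_n],\qquad t_n=\frac{\kappa_n(1-\alpha_n)}{1-\beta_n}\lambda_n\in[\lambda_n,3\lambda_n].$$

Since $\lambda_n\le t_n$, the projection is indeed inactive whenever $y_n>0$ and $u_n>0$. This will hold in all our theorems. Also, $x_{n+1}$ lies on the segment $[y_n,y_{n+1}]$. Together with (3.1), this shows that $\{x_n\}$ converges if and only if $\{y_n\}$ does, and that the limits agree.

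Fix $f\in\mathcal F$ and $x_0>0$. Let $Q$ be a sublevel set of $f$ in $C$ that contains $x_0$ and $[r,R]^d$, and choose $B$ with $Q\subset[0,B]^d$. Choose $M\ge B$ to be an upper bound for the Lipschitz constant of $\nabla f$, for the Lipschitz constant of $\phi$ on $[0,2B]$, and for all $2|\partial_if|$ on $Q$. Write $E(x)=\nabla f(x)-\zeta$.

For $z\in S$, $\tau\ge0$, and $x>0$, define the truncated Bregman distance

$$V_{z,\tau}(x)=\sum_{i=1}^d\int_{z(i)}^{x(i)}\frac{q_i(s)}{\phi(s)}\,ds,\qquad q_i(s)=\begin{cases}s-z(i),&z(i)>0,\\(s-\tau)_+,&z(i)=0.\end{cases} \tag{3.4}$$

We allow $\tau=0$ only when $I_1<\infty$. Then $V_{z,\tau}(x)$ is always finite and nonnegative.

**Lemma 3.1** *Let $x\in Q$, $x>0$, $0<t\le1/(8M^3)$, and $u=x-tD(x)\nabla f(x)$. Then $u\in Q$, $u(i)\ge x(i)/2$ for all $i$, and*

$$f(u)\le f(x)-\frac t2\sum_i\phi(x(i))\big(\partial_if(x)\big)^2, \tag{3.5}$$

$$V_{z,\tau}(u)\le V_{z,\tau}(x)-\frac{t}{2M}\|E(x)\|^2+Mt\sum_{i:\,z(i)=0}\min\{x(i),\tau\}^2. \tag{3.6}$$

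*Proof* Let $\xi\in(0,B]$, $|a|\le M$, and $\xi'=\xi-ta\phi(\xi)$. Since $\phi(\xi)\le M\xi\le M^2$ and $tM^2\le\frac12$, we have

$$|\xi'-\xi|\le\tfrac12\xi,\qquad\phi(s)\ge\tfrac12\phi(\xi)\quad\text{for }s\text{ between }\xi\text{ and }\xi'. \tag{3.7}$$

This gives $u(i)\ge x(i)/2$. The descent lemma and $Mt\phi(x(i))\le1$ give (3.5), and hence $u\in Q$.

The function $q_i$ is 1-Lipschitzian and $|q_i(\xi)|\le M$. For $s$ as in (3.7), it follows that

$$\left|\frac{q_i(s)}{\phi(s)}-\frac{q_i(\xi)}{\phi(\xi)}\right|\le\frac{|s-\xi|}{\phi(s)}+\frac{M^2|s-\xi|}{\phi(s)\phi(\xi)}\le\frac{4M^2|s-\xi|}{\phi(\xi)^2}.$$

Integration yields

$$\int_\xi^{\xi'}\frac{q_i(s)}{\phi(s)}\,ds\le-taq_i(\xi)+2M^2t^2a^2\le-taq_i(\xi)+\frac{ta^2}{4M}. \tag{3.8}$$

Put $\tilde u=x-tD(x)E(x)$. If $z(i)>0$, then $\zeta(i)=0$ and $u(i)=\tilde u(i)$. If $z(i)=0$, then $u(i)\le\tilde u(i)$ and $q_i\ge0$. Thus $V_{z,\tau}(u)\le V_{z,\tau}(\tilde u)$. Applying (3.8) with $\xi=x(i)$ and $a=E(x)(i)$, we get

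$$V_{z,\tau}(u)-V_{z,\tau}(x)\le-t\langle E(x),x-z\rangle+t\sum_{i:\,z(i)=0}E(x)(i)\min\{x(i),\tau\}+\frac{t}{4M}\|E(x)\|^2.$$

Lemma 2.1 and the inequality $ab\le a^2/(4M)+Mb^2$ now give (3.6). □

Set $\bar\lambda=1/(24M^3)$. For $\bar\lambda$-admissible steps, Lemma 3.1 and the convexity of $Q$ show by induction that $y_n$ and $u_n$ are positive points of $Q$ and that (3.3) holds.

**Theorem 3.2** *Assume* (A1)–(A3), *and suppose that*

(i) $I_1<\infty$;

(ii) $\sum_n\tau_n^2<\infty$.

*Let $f\in\mathcal F$ and $x_0>0$. Then every sequence generated by Algorithm A with $\bar\lambda$-admissible steps converges to a solution of* (1.1).

*Proof* *Step 1.* Show that $s_n=V_{z,\tau_n}(y_n)$ converges for each $z\in S$, and that $E(y_n)\to0$.

We estimate the increase of the $i$th term of $V_{z,\tau_n}$ on passing from $u_n$ to $y_{n+1}$. There is nothing to estimate if $\alpha_n=0$. Otherwise, the coordinate moves towards $b_n(i)\ge r$ by at most $2B\alpha_n$.

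If $z(i)=0$, then $0\le q_i/\phi\le\tau_n/\phi(\tau_n)$ by (A1). The increase is therefore at most $2B\tau_n^2$.

If $z(i)>0$, then $q_i/\phi\le z(i)/\phi(z(i))$ everywhere, which controls an upward move. A downward move stays in $[r,B]$, where $q_i/\phi\ge-B/\phi(r)$. Hence the increase is at most a constant times $\alpha_n$. Moreover, $\alpha_n\le(\phi(\tau_0)/\tau_0)\tau_n^2$.

Next, let $A(\tau)=\int_0^B(s-\tau)_+/\phi(s)\,ds$. Replacing $\tau_n$ by $\tau_{n+1}$ increases each term of (3.4) by at most $A(\tau_{n+1})-A(\tau_n)$. These differences are nonnegative, and their sum is at most $A(0)$, which is finite by (i).

Combining these estimates with (3.6), we find a constant $c$, depending on $z$ but not on $n$, such that

$$s_{n+1}\le s_n-\frac{t_n}{2M}\|E(y_n)\|^2+c\tau_n^2+d\big(A(\tau_{n+1})-A(\tau_n)\big). \tag{3.9}$$

The claim follows from (ii), Lemma 2.3, and $\inf t_n>0$.

*Step 2.* Show that every cluster point of $\{y_n\}$ belongs to $S$.

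If $\zeta(i)>0$, then Step 1 gives, for large $n$,

$$y_{n+1}(i)\le y_n(i)-\tfrac12t_n\zeta(i)\phi(y_n(i))+2R\alpha_n.$$

Thus $y_n(i)\to0$ by Lemma 2.4. Since also $\nabla f(y_n)\to\zeta$, Lemma 2.2 applies.

*Step 3.* Show that $\{y_n\}$ converges.

Take $z$ to be a cluster point. Along a subsequence tending to $z$, we have $0\le s_n\le V_{z,0}(y_n)\to0$ by (i). Step 1 then gives $s_n\to0$. For positive $x\in Q$,

$$V_{z,\tau}(x)\ge\frac1{2\phi(B)}\sum_iq_i(x(i))^2,\qquad|x(i)-z(i)|\le|q_i(x(i))|+\tau. \tag{3.10}$$

Since $\tau_n\to0$, we conclude that $y_n\to z$. □

Strict complementarity allows the scaling to vanish faster.

**Theorem 3.3** *Assume* (A1), *$\alpha_n\equiv0$, and $I_2<\infty$. Let $f\in\mathcal F$ be strictly complementary and let $x_0>0$. Then every sequence generated by Algorithm A with $\bar\lambda$-admissible steps converges to a solution of* (1.1).

*Proof* Here $y_{n+1}=u_n$. Let $\mathcal N=\{i:\zeta(i)>0\}$.

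*Step 1.* Show that every cluster point of $\{y_n\}$ belongs to $S$.

Summing (3.6) with a fixed $\tau>0$ gives $\liminf\|E(y_n)\|^2\le2dM^2\tau^2$. As $\tau$ is arbitrary, some cluster point $z$ satisfies $\nabla f(z)=\zeta$. By (3.5), $\phi(y_n(i))(\partial_if(y_n))^2\to0$, so $z(i)\zeta(i)=0$ for all $i$. Hence $z\in S$. Since $f(y_n)$ is nonincreasing, all cluster points belong to $S$. In particular, $\nabla f(y_n)\to\zeta$.

*Step 2.* Show that $\sum_ny_n(i)^2<\infty$ for $i\in\mathcal N$.

There is $c>0$ such that $y_n(i)-y_{n+1}(i)\ge c\,\phi(y_n(i))$ for large $n$. Since $y_{n+1}(i)\ge y_n(i)/2$, we obtain

$$\int_{y_{n+1}(i)}^{y_n(i)}\frac{s^2}{\phi(s)}\,ds\ge\frac c4\,y_n(i)^2.$$

These integrals have a finite sum because $I_2<\infty$.

*Step 3.* Show that $\{y_n\}$ converges.

By (3.6), Step 2, and Lemma 2.3, $V_{z,B}(y_n)$ converges whenever $z\in S$ vanishes exactly on $\mathcal N$. Strict complementarity provides one such point $\bar z$. For $i\notin\mathcal N$, the $i$th term of $V_{\bar z,B}(x)$ tends to infinity as $x(i)\to0$, because $\phi(s)\le Ms$. Thus $\inf_ny_n(i)>0$ for $i\notin\mathcal N$.

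Consequently, any cluster point $z$ vanishes exactly on $\mathcal N$. The sequence $V_{z,B}(y_n)$ converges and has a subsequence tending to zero, so its limit is zero. By (3.10), $y_n(i)\to z(i)$ for $i\notin\mathcal N$. Step 2 handles the other coordinates. □

### 3.2 Nonconvergent examples

We now show that none of the conditions on $\phi$ and $\alpha_n$ in these two theorems can be weakened. In each case, one objective function works for all small step sizes and all inertial parameters at once.

**Theorem 3.4** *Let $d\ge2$ and assume* (A1)–(A3). *Suppose that one of the following holds*:

(a) $I_1=\infty$ *or* $\sum_n\alpha_n=\infty$;

(b) $\sum_n\tau_n^2=\infty$;

(c) $\alpha_n\equiv0$ *and* $I_2=\infty$.

*Then there is $f\in\mathcal F$ for which every sequence generated by Algorithm A, with $x_0\in[r,R]^d$ and 1-admissible steps, is bounded and does not converge. In case* (a), *$f$ can be chosen of class $C^\infty$. In case* (c), *it can be chosen strictly complementary.*

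*Proof* For later use, we treat a recursion more general than (3.3):

$$u_n(i)=y_n(i)-t_n\mu_n(i)\phi(y_n(i))\partial_if(y_n),\qquad y_{n+1}=(1-\beta_n)u_n+\beta_nb_n. \tag{3.11}$$

Its data are arbitrary, subject to

$$y_0,b_n\in[r,R]^d,\quad\mu_n\in[\tfrac12,2]^d,\quad\beta_n\in[\alpha_n,2\alpha_n],\quad0<\inf t_n\le\sup t_n\le3. \tag{3.12}$$

*Step 1.* Construct a family of objective functions.

Let $\ell\ge1$ be a Lipschitz constant of $\phi$ on $[0,2R]$, and put

$$K=\frac{512R\ell}{r\phi(r)},\qquad\varepsilon=\frac1{24K\ell R}.$$

Note that $K\ge512R$. Fix a convex $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi>0$ on $(0,\infty)$, and $\chi'=1$ on $[\frac12,\infty)$. Then $0\le\chi'\le1$ and $\chi(s)\le s_+$.

For $j\ge1$, let $\omega_j=4^{-j^2}$ in case (a) and $\omega_j=4^{-j}$ in cases (b) and (c). Let $\gamma=0$ in cases (a) and (b), and $\gamma=1$ in case (c). In every case,

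$$\omega_{j+1}\le\tfrac14\omega_j,\qquad\sum_j\omega_j\le\tfrac13,\qquad\sum_j2^j\omega_j\le1.$$

Write $w=x(1)$ and $\eta=K(x(2)-1)$. For a sign sequence $\sigma\in\{-1,1\}^{\mathbb N}$, define

$$H(x)=\gamma w+\sum_{j\ge1}\omega_j\,\chi\big(2^jw-4-\sigma_j\eta\big),\qquad\Lambda(x)=w+\sqrt{1+\eta^2}-2,$$

$$F=H+\chi(\Lambda-H)+\sum_{i\ge3}\chi(x(i)-R),\qquad f_\sigma=\varepsilon F. \tag{3.13}$$

The sign $\sigma_j$ tilts the level sets at heights $w$ of order $2^{-j}$. The function $\Lambda$ confines the second coordinate and replaces $H$ where the curvature of $H$ could be unbounded.

*Step 2.* Show that $f_\sigma\in\mathcal F$, with the stated additional properties.

The series for $H$ and for $\nabla H$ converge uniformly on bounded sets, uniformly in $\sigma$. Hence $F\in C^1$, and $\nabla F(x)$ is jointly continuous in $(\sigma,x)$ for the product topology on signs. In case (a), the differentiated series of every order converges uniformly, so $F\in C^\infty$.

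The function $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in both variables. Therefore $F$ is convex. With $\vartheta=\chi'(\Lambda-H)\in[0,1]$, we have

$$\partial_iF=(1-\vartheta)\partial_iH+\vartheta\,\partial_i\Lambda,\qquad i=1,2. \tag{3.14}$$

In particular, $|\partial_iF|\le K$ for all $i$, and $\partial_1F>0$ when $w>0$.

Since $H\le\gamma w+w_++\frac13(|\eta|-4)_+$, we get

$$\Lambda-H\ge\tfrac23|\eta|-1-|w|\qquad\text{whenever }|\eta|\ge3. \tag{3.15}$$

Near a point with $w\ne0$, all but finitely many terms of $H$ are affine, so $H$ is smooth there. At such a point, the Hessian of $H+\chi(\Lambda-H)$ is

$$(1-\vartheta)\nabla^2H+\vartheta\nabla^2\Lambda+\chi''(\Lambda-H)\,\nabla(\Lambda-H)\nabla(\Lambda-H)^T.$$

The last two terms are bounded. The $j$th term of $\nabla^2H$ has norm at most $(1+K^2)\max\chi''$, and it vanishes unless $0<2^jw-4-\sigma_j\eta<\frac12$. There are three possibilities.

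* If $|\eta|<3$, this condition forces $1<2^jw<8$, so it holds for at most three indices.
* If $|w|>\frac14$, the numbers $2^jw$ differ by more than $\frac12$, so it holds for at most one index of each sign.
* If $|\eta|\ge3$ and $|w|\le\frac14$, then $\vartheta=1$ by (3.15).

Thus $\nabla^2F$ is bounded on $\{w\neq0\}$. Since $F\in C^1$, its gradient is globally Lipschitzian.

Finally, $F\ge0$ on $C$, and its zero set in $C$ is

$$S=\{x\in C:w=0,\ |\eta|\le\sqrt3,\ x(i)\le R\text{ for }i\ge3\}.$$

This is a nonempty subset of $[0,R]^d$. In case (c), the solution $(0,1,\dots,1)$ has $\partial_1F=1$, so $f_\sigma$ is strictly complementary.

*Step 3.* Show that, for $f=f_\sigma$, recursion (3.11) stays in $X=(0,R]\times[r,R]^{d-1}$ and satisfies $y_n(1)\to0$.

Write $w_n=y_n(1)$, $\tilde w_n=u_n(1)$, $v_n=y_n(2)$, and $\eta_n=K(v_n-1)$. If $y_n\in X$, then

$$|u_n(i)-y_n(i)|\le\frac{\phi(y_n(i))}{4\ell R}\le\frac{y_n(i)}{4R}\le\frac14. \tag{3.16}$$

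Hence $0<\tilde w_n\le w_n$ and $\phi(\tilde w_n)\ge\frac12\phi(w_n)$.

If $|v_n-1|\ge\frac12$, then $\vartheta=1$ by (3.15), and the gradient step moves $v_n$ towards 1. In view of (3.16), it follows in all cases that $u_n(2)\in[r,R]$. The gradient step does not change the remaining coordinates. Thus $u_n\in X$ and $y_{n+1}\in X$. In particular, the projection in Algorithm A is never active.

Moreover,

$$w_{n+1}\le w_n-\tfrac12t_n\phi(w_n)\partial_1f(y_n)+2R\alpha_n.$$

The continuous function $\partial_1f$ is positive on each compact set $X\cap\{w\ge\xi\}$, $\xi>0$. Lemma 2.4 gives $w_n\to0$.

*Step 4.* Estimate the tilt when the signs are eventually constant.

Suppose that $\sigma_j=\nu$ for all $j\ge J$, where $\nu\in\{-1,1\}$ and $J\ge1$. We claim that, if $0<w\le2^{-J}$ and $\nu\eta\le1$, then

$$-\nu\,\partial_2F\ge\frac K{32}\,w\,\partial_1F\qquad\text{in cases (a) and (b)}, \tag{3.17}$$

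$$-\nu\,\partial_2F\ge\frac K{256}\,w^2\qquad\text{in cases (b) and (c)}. \tag{3.18}$$

Put $\chi_j'=\chi'(2^jw-4-\sigma_j\eta)$ and $\Sigma=\sum_j\omega_j\chi_j'$. If $\sigma_j=-\nu$, then $j<J$ and the argument of $\chi'$ is negative. Hence $-\nu\,\partial_2H=K\Sigma$.

Choose $k$ with $8<2^kw\le16$. Then $k>J$ and $\chi_k'=1$, so $\Sigma\ge\omega_k$. When $\gamma=0$, this gives

$$w\,\partial_1H\le16\sum_{j\le k}\omega_j\chi_j'+w\sum_{j>k}2^j\omega_j\le16\Sigma+16\omega_k\le32\Sigma.$$

When $\omega_j=4^{-j}$, it gives $\Sigma\ge w^2/256$. Thus both inequalities hold with $H$ in place of $F$.

If $\vartheta>0$, then $\Lambda>H\ge0$, so $\sqrt{1+\eta^2}>\frac32$. This forces $\nu\eta<-1$, and therefore $-\nu\,\partial_2\Lambda\ge K/2$. Since $\partial_1\Lambda=1$, both inequalities then hold for $\Lambda$ as well. The claim follows from (3.14).

*Step 5.* Show that, if $\sigma_j=\nu$ for all $j\ge J$, then $\nu\eta_n>1$ for infinitely many $n$.

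Suppose not. By Step 3, there is $N$ such that $\nu\eta_n\le1$ and $w_n\le\min\{2^{-J},r/2\}$ for $n\ge N$. For these $n$, define the nonnegative numbers

$$P_n=-\nu t_n\partial_2f(y_n),\qquad G_n=t_nw_n\partial_1f(y_n).$$

Recursion (3.11) gives

$$\nu(v_{n+1}-v_n)\ge\tfrac12\phi(r)P_n-R\beta_n, \tag{3.19}$$

$$w_n-\tilde w_n\le\frac{2\phi(w_n)}{w_n}G_n\le2\ell G_n,\qquad w_{n+1}-\tilde w_n\ge\frac r2\beta_n. \tag{3.20}$$

Consider first cases (a) and (b). By (3.17), $G_n\le32P_n/K$. Using (3.20) and the value of $K$, we obtain

$$R\beta_n\le\frac{2R}r\big(w_{n+1}-w_n+2\ell G_n\big)\le\frac{2R}r(w_{n+1}-w_n)+\frac14\phi(r)P_n.$$

Substitution into (3.19) yields

$$\tfrac14\phi(r)P_n\le\nu(v_{n+1}-v_n)+\frac{2R}r(w_{n+1}-w_n).$$

The right-hand side telescopes, so $\sum P_n<\infty$ and $\sum G_n<\infty$.

Now use (3.20), the bound $\phi(\tilde w_n)\ge\frac12\phi(w_n)$, and the fact that $s/\phi(s)$ is nonincreasing. They give

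$$\int_{\tilde w_n}^{w_n}\frac{s\,ds}{\phi(s)}\le4G_n,\qquad\int_{\tilde w_n}^{w_{n+1}}\frac{s\,ds}{\phi(s)}\ge\frac r2\,\frac{\alpha_nw_{n+1}}{\phi(w_{n+1})}.$$

Subtracting, summing over $n\ge N$, and using $w_n\to0$, we arrive at

$$\int_0^{w_N}\frac{s\,ds}{\phi(s)}+\frac r2\sum_{n\ge N}\frac{\alpha_nw_{n+1}}{\phi(w_{n+1})}\le4\sum_{n\ge N}G_n<\infty. \tag{3.21}$$

Since $s/\phi(s)\ge1/\ell$ on $(0,R]$, this implies both $I_1<\infty$ and $\sum\alpha_n<\infty$, contrary to (a).

In case (b), inequality (3.18) and $\inf t_n>0$ also give $\sum w_n^2<\infty$. Furthermore,

$$\tau_n^2\le w_{n+1}^2+\frac{\alpha_nw_{n+1}}{\phi(w_{n+1})}.$$

Indeed, this is clear if $w_{n+1}\ge\tau_n$, and otherwise the last term is at least $\alpha_n\tau_n/\phi(\tau_n)=\tau_n^2$. By (3.21), $\sum\tau_n^2<\infty$, contrary to (b).

In case (c), we have $\beta_n=0$, so (3.19) gives $\sum P_n<\infty$ directly. Again $\sum w_n^2<\infty$ by (3.18). Since $w_{n+1}=\tilde w_n$, inequality (3.16) yields

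$$\int_0^{w_N}\frac{s^2\,ds}{\phi(s)}\le\sum_{n\ge N}\frac{2w_n^2(w_n-w_{n+1})}{\phi(w_n)}\le\sum_{n\ge N}w_n^2<\infty,$$

contrary to (c).

*Step 6.* Choose the signs.

For $k\ge1$, let $\Pi_k$ be the set of all data (3.12) with $t_n\in[1/k,3]$ for every $n$. This set is compact in the product topology. By Step 2, each $\eta_n$ is a continuous function of $(\sigma,\pi)\in\{-1,1\}^{\mathbb N}\times\Pi_k$. Define

$$O_k=\big\{\sigma:\text{ for every }\pi\in\Pi_k\text{ there is }n\ge k\text{ with }(-1)^k\eta_n(\sigma,\pi)>1\big\}.$$

The pairs $(\sigma,\pi)$ for which such an $n$ exists form an open set. Since $\Pi_k$ is compact, $O_k$ is open by the tube lemma. By Step 5, $O_k$ contains every sign sequence that is eventually equal to $(-1)^k$, so it is dense. Baire's theorem provides $\sigma\in\bigcap_kO_k$.

Take $f=f_\sigma$. Any data satisfying (3.12) belong to $\Pi_k$ for all large $k$. Therefore

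$$\liminf_{n\to\infty}y_n(2)\le1-\frac1K<1+\frac1K\le\limsup_{n\to\infty}y_n(2).$$

Every run of Algorithm A in the statement is a run of (3.11) with $\mu_n(i)=1$. Hence $\{x_n\}$ is bounded and does not converge. □

Say that Algorithm A is *convergent on a class of objectives* if, for every $f$ in the class and every $x_0>0$, there is $\bar\lambda>0$ such that all runs with $\bar\lambda$-admissible steps converge. Theorems 3.2–3.4 give the following characterization.

**Corollary 3.5** *Let $d\ge2$ and assume* (A1)–(A3).

(i) *Algorithm A is convergent on $\mathcal F$ if and only if $I_1<\infty$ and $\sum\tau_n^2<\infty$.*

(ii) *If $\alpha_n\equiv0$, it is convergent on the strictly complementary members of $\mathcal F$ if and only if $I_2<\infty$.*

## 4 Illustrations

We apply the results to power scalings and to mirror descent.

*Example 4.1* Let $d\ge2$ and $\phi(s)=s^p$ with $p\ge1$. Then $\tau_n^2=\alpha_n^{2/(p+1)}$, and Corollary 3.5 gives Table 1.

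**Table 1** Exact convergence conditions for $D(x)=\operatorname{diag}(x)^p$, $p\ge1$, under (A3)

| Viscosity parameters | Objectives | Convergent if and only if |
|---|---|---|
| $\alpha_n=0$ | $\mathcal F$ | $p<2$ |
| $\alpha_n=0$ | strictly complementary | $p<3$ |
| $\alpha_n=\frac14(n+1)^{-a}$, $a>0$ | $\mathcal F$ | $p<2$ and $a>\frac{p+1}2$ |

For $p=1$, the scaling used in [6, Example 4.1], the method is convergent on $\mathcal F$ exactly when $\sum\alpha_n<\infty$. The proof of Theorem 3.4 uses (A3) only on $X$. It therefore also gives a $C^\infty$ counterexample for $\alpha_n=\frac1{100(n+1)}$ and $h(x)=\frac1{10}x+b$, for any vector $b>0$.

This failure is related to the examples of [4, 8]. If $p=1$, $h\equiv b$, and $\alpha,\lambda$ are held fixed, the positive fixed points of (3.2) minimize

$$f(x)+\frac{\alpha}{(1-\alpha)\lambda}\sum_i\big(x(i)-b(i)\log x(i)\big).$$

So the scaling turns the viscosity term into a logarithmic barrier.

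For $1<p<2$ and $1<a\le\frac{p+1}2$, the viscosity terms are summable along bounded sequences. They nevertheless destroy the convergence of a method that converges without them.

*Example 4.2* Let $\phi$ satisfy (A1), let $\psi''=1/\phi$ on $(0,\infty)$, and put $\Psi(x)=\sum_i\psi(x(i))$. Mirror descent with kernel $\Psi$ is the iteration

$$\psi'(x_{n+1}(i))=\psi'(x_n(i))-\lambda\,\partial_if(x_n),\qquad i=1,\dots,d. \tag{4.1}$$

Up to an affine function, $\psi(s)=\int_s^1(\xi-s)/\phi(\xi)\,d\xi$. Hence $\psi(0+)=\infty$ if and only if $I_1=\infty$. The Burg entropy corresponds to $\phi(s)=s^2$, and then (4.1) reads

$$x_{n+1}(i)=\frac{x_n(i)}{1+\lambda x_n(i)\partial_if(x_n)}.$$

**Corollary 4.3** *Let $d\ge2$, assume* (A1), *and suppose that $\psi(0+)=\infty$. For every box $[r,R]^d$ with $0<r<R$, there is $\tilde f\in\mathcal F\cap C^\infty$ such that*

(i) *$L\Psi-\tilde f$ is convex on $(0,\infty)^d$ for some $L>0$;*

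(ii) *for every $\lambda\in(0,1]$ and $x_0\in[r,R]^d$, the sequence* (4.1) *for $\tilde f$ is well defined, bounded, and does not converge.*

*Proof* Enlarge the box so that $r\le\frac14$ and $R\ge2$. Take $f$ from case (a) of Theorem 3.4 with $\alpha_n\equiv0$, and put

$$\tilde f(x)=f(x)+\chi\Big(\sum_ix(i)-dR-f(x)\Big).$$

As in Step 2 of that proof, $\tilde f$ is convex and smooth with bounded Hessian. We have $\tilde f\ge f$, and the two functions and their gradients agree on $[0,R]^d$. Hence they have the same solution set.

Since $|\partial_if|\le\varepsilon K\le\frac1{48}$, the argument of $\chi$ tends to infinity as $\|x\|\to\infty$ in $C$. Thus $\nabla^2\tilde f$ vanishes outside a bounded part of $C$. On bounded intervals, $\psi''$ is bounded below by a positive constant. This proves (i).

Suppose that $x_n\in X$, and put $a=\partial_if(x_n)$. Consider the solution of $\dot s=-a\phi(s)$ with $s(0)=x_n(i)$. Since $\ell|a|\le\frac1{48}$, it stays in $(0,2R)$ for $0\le t\le1$, and

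$$e^{-1/48}\le\frac{\phi(s(t))}{\phi(s(0))}\le e^{1/48}.$$

As $\frac d{dt}\psi'(s(t))=-a$, the unique solution of (4.1) is $x_{n+1}(i)=s(\lambda)$. Therefore (4.1) is a step of (3.11) with $t_n=\lambda$, $\beta_n=0$, and $\mu_n(i)\in[\frac12,2]$. Steps 3 and 6 of the proof of Theorem 3.4 give (ii). □

Thus the assumption in [2] that the kernel is finite on the boundary cannot be dropped for any kernel in this class.

*Remark 4.4* Our results do not cover exponents $0<p<1$, for which a scaled step can reach the boundary, or inertia applied at every step. They also do not cover viscosity mappings that vanish on the boundary, such as $h(x)=x/10$ itself. In cases (b) and (c) of Theorem 3.4, we claim only a Lipschitz gradient, and none of our examples is real analytic.
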